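\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\cb}{\check{b}}
\newcommand{\ob}{\overline{b}}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\vare}{\varepsilon}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
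\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large
Sharp risk bounds for the growth rate of a stable CIR process:\\[2mm]
how far maximum likelihood can be improved}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stable Cox--Ingersoll--Ross (CIR) process with known positive immigration, diffusion and jump coefficients $a,\sigma,\delta$ is observed continuously on $[0,T]$, and only its growth rate $b$ is unknown. For every $p>0$ we find an explicit non-empty interval $(b_p,0)$ of supercritical values on which the maximum likelihood estimator (MLE) is not rate optimal under the loss $|x|^p$. There a penalized MLE, which does not depend on $p$, has a risk smaller by a factor of order $T^{p/2}$. Outside the closure of this interval the two risks are asymptotically equal. A lower bound with the exact constant shows that no estimator improves asymptotically on the penalized MLE on a set of positive Lebesgue measure. The full gain needs the jumps. For the usual CIR process and $p>4a/\sigma^2$, we determine the smallest supercritical risk of estimators whose subcritical risk is $O(T^{-p/2})$, and the gain over the MLE is only of order $(T/\log T)^{2a/\sigma^2}$.
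\end{abstract}

\section{Introduction}

The subject of this paper is the estimation of $b\in\RR$ in the $\alpha$-stable CIR model
\begin{equation}\label{SDE}
 \dd Y_t=(a-bY_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t+\delta\,Y_{t-}^{1/\alpha}\,\dd L_t,\qquad Y_0=y_0,
\end{equation}
from the path $(Y_t)_{t\in[0,T]}$. The constants $a,\sigma,\delta>0$, $\alpha\in(1,2)$ and $y_0\geq0$ are known. Here $W$ is a standard Wiener process, and $L$ is an independent L\'evy process without negative jumps such that $\EE(\ee^{-zL_1})=\exp\{z^\alpha/\alpha\}$ for $z\geq0$. By Fu and Li \cite{FuLi}, the equation has a unique non-negative strong solution. It is a continuous state branching process with immigration, and it is called subcritical, critical or supercritical when $b>0$, $b=0$ or $b<0$, respectively. The choice $\delta=0$ gives the usual CIR process.

Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} showed that the MLE of $b$ is
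\begin{equation}\label{MLE}
 \hb_T=-\frac1{A_T}\Bigl(Y_T-y_0-aT-\delta\int_0^TY_{t-}^{1/\alpha}\,\dd L_t\Bigr),
 \qquad A_T:=\int_0^TY_t\,\dd t .
\end{equation}
They proved its strong consistency for all $b$, asymptotic normality of $\sqrt T(\hb_T-b)$ for $b>0$, and asymptotic mixed normality of $\ee^{-bT/2}(\hb_T-b)$ for $b<0$. These results do not tell whether the risk $\EE_b|\hb_T-b|^p$ has the order suggested by the limit laws, nor whether another estimator has a smaller risk.

Jiao et al.\ \cite{JMS} use \eqref{SDE} as an interest rate model. Li and Ma \cite{LiMa} and Bayraktar and Cl\'ement \cite{BC1,BC2} estimate parameters of stable CIR processes from discrete observations. Ben Alaya et al.\ \cite{BKT,BKPT} proved local asymptotic mixed normality in the supercritical case for the usual CIR process and for a CIR process with jumps from a subordinator. This property yields lower bounds of the order given by the limit law, which here is $\ee^{pbT/2}$.

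Bercu et al.\ \cite{BCS} and du Roy de Chaumaray \cite{Roy} obtained sharp large deviations of the MLE for the explosive Ornstein--Uhlenbeck and the usual CIR process. Their rate functions are constant on an interval next to the true value, so on the exponential scale a whole range of errors is equally likely. For Galton--Watson processes, Ney and Vidyashankar \cite{NV} found a phase transition in the harmonic moments and applied it to the deviations of the ratio estimator. Chu et al.\ \cite{CLR} studied small values of the limit of a normalized supercritical continuous state branching process with immigration. In all these works the main role belongs to rare paths that stay small for a long time.

In this paper we show that such paths determine the risk in the model \eqref{SDE} when it is not too far into the supercritical region, and that the MLE treats them inefficiently. For $b<0$ let $\theta(b)$ be the positive root of the branching mechanism, and let $\rho(b):=a\theta(b)/|b|$. For $b\geq0$ put $\theta(b):=0$. Let $\tb_T$ maximize the sum of the log-likelihood at $c$ and $aT\theta(c)$ over $c\in\RR$. If $b<0$ and $p>2\rho(b)$, then, with explicit positive constants,
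\[
 \EE_b|\hb_T-b|^p\sim \widehat C\,T^{\rho(b)}\ee^{-a\theta(b)T},
 \qquad
 \EE_b|\tb_T-b|^p\sim \widetilde C\,T^{\rho(b)-p/2}\ee^{-a\theta(b)T}.
\]
No estimator can lower the second rate, or the constant $\widetilde C$, on a set of $b$ of positive measure. Both rates are exponentially larger than $\ee^{pbT/2}$. The stable jumps force $\rho(b)\to0$ as $b\uparrow0$, so this case occurs for every $p$ and every choice of the known parameters. For $p=2$ it says that the mean squared error of the MLE is too large by a factor of order $T$.

The material is arranged as follows. Section \ref{S2} lists what we use from \cite{BBKP} and introduces the constants. In Section \ref{S3} we analyze the Laplace transform of $A_T$ and describe the likelihood on the paths where $A_T$ is of order $T$. The limit is a normal mixture with an infinite mixing measure, see Proposition \ref{rare}. In Section \ref{S4} we prove that $\sqrt{A_T}(\tb_T-\hb_T)\to0$ almost surely for every $b\in\RR$, so the limit theorems of \cite{BBKP} carry over to $\tb_T$. We also bound the moments of $\tb_T$ by the Hellinger integral method of Ibragimov and Has'minskii \cite{IH}. Section \ref{S5} gives the risks of both estimators, see Theorems \ref{regular} and \ref{main}. The lower bound is Theorem \ref{lower} in Section \ref{S6}. It adapts the Bayesian argument of Le Cam \cite{LeCam} and H\'ajek \cite{Hajek} to the infinite limit measure. Section \ref{S7} deals with $\delta=0$ and $p>4a/\sigma^2$. There an estimator with risk $O(T^{-p/2})$ at $-b>0$ has at $b$ a risk of order at least $(\log T)^{\rho(b)}\ee^{-a\theta(b)T}$, and we find the best constant, see Theorem \ref{nojump}. This is a constrained risk bound in the spirit of Brown and Low \cite{BL}. Three classical tools are recalled in the Appendix.

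We end by saying what is new. To our knowledge, neither the exact risks, nor the improvement of the MLE, nor the two lower bounds were known for these models. The idea of removing a bias by penalizing the likelihood is due to Firth \cite{Firth}, and priors growing exponentially with the sample size appear in the work of Phillips \cite{Phillips} on explosive autoregressions. Braunsteins et al.\ \cite{BHM} showed that, conditionally on survival, MLEs for branching processes converge to the parameters of the conditioned process. The bias we remove has a similar origin, with the opposite conditioning. Our gain comes from events of exponentially small probability and does not change any limit law. We do not determine the risks at the end points $b=0$ and $b=b_p$ of the interval of improvement.

\section{Preliminaries}\label{S2}

Throughout, $a,\sigma>0$, $\alpha\in(1,2)$ and $y_0\geq0$ are fixed, and the condition on $\delta$ is given in each statement. We write $\PP_b$ and $\EE_b$ for probability and expectation under the parameter $b$. An estimator at time $T$ is a real measurable function of $(Y_t)_{t\in[0,T]}$. We put $U_T:=A_T/T$. The letter $Z$ denotes a standard normal variable, and $m_p:=\EE|Z|^p$. The letters $C$ and $\eta$ denote positive constants that do not depend on $T$ and may change from line to line. Limits are taken as $T\to\infty$ unless stated otherwise.

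The following facts are contained in Barczy et al.\ \cite[Propositions 2.1, 4.1, 4.2 and Theorems 2.5, 3.1, 5.1, 6.2, 7.1, 7.4]{BBKP}. The joint convergence in (iv) for $b<0$ is in the proof of their Theorem 7.4.

\begin{Pro}\label{known}
Let $\delta>0$, $b,c\in\RR$ and $T>0$.
\begin{enumerate}
\item[\rm(i)] We have $A_T>0$ and $\hb_T-b=-\sigma A_T^{-1}\int_0^T\sqrt{Y_t}\,\dd W_t$, $\PP_b$-almost surely. The laws of $(Y_t)_{t\in[0,T]}$ under $\PP_c$ and $\PP_b$ are equivalent, and the density of the former with respect to the latter is
\begin{equation}\label{LR}
 \Lambda_T(c,b)=\exp\Bigl\{\frac{A_T}{\sigma^2}\Bigl((c-b)(\hb_T-b)-\frac{(c-b)^2}2\Bigr)\Bigr\}.
\end{equation}
\item[\rm(ii)] Let $\gamma:=\delta^\alpha/\alpha$ and $R_b(z):=\frac{\sigma^2}2z^2+\gamma z^\alpha+bz$, $z\geq0$. For $q>0$,
\[
 \EE_b(\ee^{-qA_T})=\exp\Bigl\{-y_0u(T)-a\int_0^Tu(t)\,\dd t\Bigr\},
 \qquad\text{where } u'=q-R_b(u),\quad u(0)=0 .
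\]
\item[\rm(iii)] Under $\PP_b$ we have $\hb_T\to b$ almost surely.
\item[\rm(iv)] Put $N_T:=T$ and $X:=a/(\sigma^2b)$ if $b>0$. Put $N_T:=\ee^{-bT}$ and $X:=V/(\sigma^2|b|)$ if $b<0$, where $V:=\lim_{t\to\infty}\ee^{bt}Y_t$ exists in $(0,\infty)$ almost surely. In both cases $A_T/(\sigma^2N_T)\to X$ almost surely, and, with $Z$ independent of $X$,
\[
 \Bigl(\sqrt{N_T}(\hb_T-b),\frac{A_T}{\sigma^2N_T}\Bigr)\distr\Bigl(\frac Z{\sqrt X},X\Bigr).
\]
\end{enumerate}
\end{Pro}

Parts (i), (ii) and the case $b>0$ of (iv) are classical for $\delta=0$, see Overbeck \cite{Ove} and Ben Alaya and Kebaier \cite{BK}.

Let now $\delta\geq0$. Write $R_b(z)=z(g(z)+b)$ with $g(z):=\frac{\sigma^2}2z+\gamma z^{\alpha-1}$. The function $g$ is an increasing concave bijection of $[0,\infty)$, and $g'\geq\sigma^2/2$. Hence the largest root of $R_b$ is
\[
 \theta(b):=g^{-1}(\max\{-b,0\}).
\]
The function $\theta$ is convex and non-increasing on $\RR$, Lipschitz with constant $2/\sigma^2$, and smooth away from $0$. For $b<0$ we have $\theta'=-1/g'(\theta)$ and $\theta''=-g''(\theta)/g'(\theta)^3$. If $\delta>0$, then $\gamma\theta^{\alpha-1}\leq|b|$ and $g'(\theta)\geq\gamma(\alpha-1)\theta^{\alpha-2}$. In this case $\theta$ is therefore continuously differentiable on $\RR$, with
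\begin{equation}\label{thetaprime}
 |\theta'(b)|\leq C|b|^{(2-\alpha)/(\alpha-1)},\qquad b\in\RR .
\end{equation}

For $x\in[0,1)$ and $z>0$ put
\[
 k(x,z):=\frac{g(z)-g(xz)}{z-xz}=\frac{\sigma^2}2+\gamma z^{\alpha-2}\,\frac{1-x^{\alpha-1}}{1-x}.
\]
Then
\begin{equation}\label{kbound}
 k(x,z)\geq\frac{\sigma^2}{2},\qquad 0\leq k(0,z)-k(x,z)\leq\gamma z^{\alpha-2}x^{\alpha-1}.
\end{equation}
For $b<0$, with $\theta=\theta(b)$, define
\begin{gather*}
 \rho(b):=\frac{a\theta}{|b|}=\frac a{k(0,\theta)},\qquad
 \mu(b):=\frac a{R_b'(\theta)}=\frac a{\theta g'(\theta)},\qquad
 J(b):=\frac{\mu(b)}{\sigma^2}-a\theta''(b),\\
 \kappa(b):=(|b|\theta)^{\rho(b)}\exp\Bigl\{-y_0\theta+\int_0^1\Bigl(\frac a{k(x,\theta)}-\rho(b)\Bigr)\frac{\dd x}x\Bigr\}.
\end{gather*}
We often omit the argument $b$. The first three functions are smooth, and $\kappa$ is finite and continuous by \eqref{kbound}. Note that $-a\theta'=\theta\mu$. From $\theta g''(\theta)=R_b''(\theta)-2g'(\theta)$ we get
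\begin{equation}\label{Jpos}
 \frac J\mu=\frac1{\sigma^2}+\frac{\theta g''(\theta)}{g'(\theta)^2}
 =\frac{(1+\sigma^2\theta')^2}{\sigma^2}+\gamma\alpha(\alpha-1)\theta^{\alpha-2}(\theta')^2>0 .
\end{equation}
For $b>0$ put $\rho(b):=0$, and for $b\neq0$ put
\[
 w_T(b):=T^{-\rho(b)}\ee^{a\theta(b)T}.
\]

If $\delta>0$, then $\rho=a/(\frac{\sigma^2}2+\gamma\theta^{\alpha-2})$ decreases strictly from $2a/\sigma^2$ to $0$ as $b$ increases from $-\infty$ to $0$. So for each $p>0$ we have $\{b<0:2\rho(b)<p\}=(b_p,0)$, where
\begin{equation}\label{bp}
 b_p:=\begin{cases}
 -\dfrac{2a}p\Bigl(\dfrac{2p\gamma}{4a-p\sigma^2}\Bigr)^{1/(2-\alpha)}&\text{if } p<4a/\sigma^2,\\[2mm]
 -\infty&\text{if } p\geq4a/\sigma^2 .
 \end{cases}
\end{equation}

\section{Asymptotics of the Laplace transform of $\int_0^TY_t\,\dd t$}\label{S3}

For $b\in\RR$ and $q>0$ let $\Phi_b(q)$ be the unique positive solution of $R_b(z)=q$. Since $\frac{\sigma^2}2\Phi_b(q)^2+b\Phi_b(q)\leq q$, we have
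\begin{equation}\label{Phibound}
 \Phi_b(q)\leq C(|b|+\sqrt q),\qquad\text{and}\qquad \Phi_b(q)^2\leq 2q/\sigma^2\quad\text{if } b\geq0 .
\end{equation}
If $z\geq0$ and $R_b(z)<q$, then $z<\Phi_b(q)$, and the convexity of $R_b$ gives
\begin{equation}\label{gap}
 \Phi_b(q)-z\geq\frac{q-R_b(z)}{R_b'(\Phi_b(q))}\geq\frac{q-R_b(z)}{C(1+|b|+\sqrt q)} .
\end{equation}
The constants here do not depend on $b$, $q$ or $z$. By the implicit function theorem, $\Phi_b(q)$ extends smoothly to $(b,q)\in(-\infty,0)\times[0,\infty)$. Locally uniformly in $b<0$,
\begin{equation}\label{Phiexp}
 a\Phi_b(q)=a\theta(b)+\mu(b)q+O(q^2)\qquad\text{as } q\downarrow0 .
\end{equation}

\begin{Lem}\label{Laplace}
Let $\delta\geq0$.
\begin{enumerate}
\item[\rm(i)] For $b\in\RR$ and $q,T>0$ we have $\EE_b(\ee^{-qA_T})\leq\exp\{-a\Phi_b(q)T+a\Phi_b(q)^2/q\}$.
\item[\rm(ii)] For each compact set $K\subset\RR\setminus\{0\}$ there is a $C$ such that
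\[
 \EE_b(\ee^{-qA_T})\leq C(1\vee q^{-\rho(b)})\,\ee^{-a\Phi_b(q)T},\qquad b\in K,\quad q,T>0 .
\]
\item[\rm(iii)] If $b_T\to b<0$ and $\lambda>0$, then $w_T(b_T)\,\EE_{b_T}(\ee^{-\lambda U_T})\to\kappa\lambda^{-\rho}\ee^{-\lambda\mu}$.
\end{enumerate}
\end{Lem}

\proofbegin
Write $\Phi=\Phi_b(q)$, $\vare=q/\Phi^2$ and $x(t)=u(t)/\Phi$, where $u$ is the function in Proposition \ref{known} (ii). Since $g(\Phi)+b=q/\Phi$, its differential equation becomes
\[
 x'=\Phi\,(1-x)\bigl(\vare+xk(x,\Phi)\bigr),\qquad x(0)=0 .
\]
So $x$ increases from $0$ to $1$, and
\[
 I:=\int_0^\infty(\Phi-u(t))\,\dd t=\int_0^1\frac{\dd x}{\vare+xk(x,\Phi)} .
\]
Consequently,
\begin{equation}\label{exact}
 \log\EE_b(\ee^{-qA_T})=-a\Phi T+aI-y_0\Phi x(T)-a\Phi\int_T^\infty(1-x(t))\,\dd t .
\end{equation}
As $I\leq1/\vare$, this proves (i). By \eqref{Phibound}, it also proves (ii) when $b>0$ or $q\geq1$.

Let $b<0$ and $k_0:=k(0,\Phi)$. Comparing $I$ with $\int_0^1(\vare+xk_0)^{-1}\dd x$, we get
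\[
 aI+\rho(b)\log q=\frac a{k_0}\log(q+k_0\Phi^2)+\Bigl(\rho(b)-\frac a{k_0}\Bigr)\log q
 +\int_0^1\frac{ax\,(k_0-k(x,\Phi))\,\dd x}{(\vare+xk(x,\Phi))(\vare+xk_0)} .
\]
Locally uniformly in $b$ and for $q\leq1$, we have $\rho(b)-a/k_0=O(q)$ by \eqref{Phiexp}, and the last integrand lies between $0$ and $Cx^{\alpha-2}$ by \eqref{kbound}. Hence the right hand side extends continuously to $(b,q)\in(-\infty,0)\times[0,1]$. Since $k(0,\theta)\theta^2=|b|\theta$, its value at $q=0$ is $\log\kappa(b)+y_0\theta(b)$. Together with \eqref{exact}, this completes the proof of (ii).

By $k\geq\sigma^2/2$, the logarithmic derivative of $(\vare+\frac{\sigma^2}2x(t))/(1-x(t))$ is at least $\sigma^2\Phi/2$. Therefore
\[
 1-x(t)\leq\Bigl(1+\frac{\sigma^2}{2\vare}\Bigr)\ee^{-\sigma^2\Phi t/2}.
\]
For the parameter $b_T$ and $q=\lambda/T$, this is at most $CT\ee^{-\eta t}$. Thus the sum of the last two terms of \eqref{exact} tends to $-y_0\theta(b)$. Now (iii) follows from the preceding paragraph and \eqref{Phiexp}.
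\proofend

\begin{Lem}\label{harmonic}
Let $\delta\geq0$, $b_T\to b\neq0$ and $p>\rho(b)$. Then $w_T(b_T)\,\EE_{b_T}(U_T^{-p})=O(1)$. If $b<0$, this quantity converges to $\kappa\mu^{\rho-p}\,\Gamma(p-\rho)/\Gamma(p)$.
\end{Lem}

\proofbegin
We have $U_T^{-p}=\Gamma(p)^{-1}\int_0^\infty\lambda^{p-1}\ee^{-\lambda U_T}\dd\lambda$. By \eqref{gap}, $\Phi_{b_T}(q)-\theta(b_T)\geq\eta(q\wedge\sqrt q)$. Fix $\rho_1\in(\rho(b),p)$. For large $T$, Lemma \ref{Laplace} (ii) then gives
\[
 w_T(b_T)\,\EE_{b_T}(\ee^{-\lambda U_T})\leq C(1\vee\lambda^{-\rho_1})\,\ee^{-\eta(\lambda\wedge\sqrt\lambda)},\qquad\lambda>0 .
\]
This proves boundedness. The limit follows from Lemma \ref{Laplace} (iii) by dominated convergence.
\proofend

Next we describe the supercritical paths on which $A_T$ is of order $T$. Given $b_T\to b<0$, put
\begin{equation}\label{SX}
 S_T:=\frac{A_T(\hb_T-b_T)}{\sigma^2\sqrt T}+a\sqrt T\,\theta'(b_T),\qquad
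 X_T:=\frac{U_T}{\sigma^2}-a\theta''(b_T).
\end{equation}
Let $c_T=b_T+h/\sqrt T$. Using \eqref{LR}, Taylor's formula for $\theta$, and $T^{\rho(c_T)-\rho(b_T)}\to1$, we obtain
\begin{equation}\label{local}
 w_T(c_T)\Lambda_T(c_T,b_T)=(1+o(1))\,w_T(b_T)\exp\Bigl\{hS_T-\frac{h^2}2X_T\Bigr\}.
\end{equation}
The term $o(1)$ is non-random and uniform for bounded $h$. Define the infinite measures
\begin{equation}\label{nu}
 \Pi_b(\dd x):=\frac{\kappa\sigma^{2\rho}}{\Gamma(\rho)}(x-J)^{\rho-1}\mathbf 1_{\{x>J\}}\,\dd x,\qquad
 \nu_b(\dd s,\dd x):=\cN(0,x)(\dd s)\,\Pi_b(\dd x).
\end{equation}
The second definition makes sense because $J>0$.

\begin{Pro}\label{rare}
Let $\delta\geq0$ and $b_T\to b<0$. Let $f:\RR^2\to\RR$ be bounded and continuous, and suppose that it vanishes on $\RR\times[M,\infty)$ for some $M$. Then
\[
 w_T(b_T)\,\EE_{b_T}f(S_T,X_T)\to\int f\,\dd\nu_b .
\]
\end{Pro}

\proofbegin
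For $h\in\RR$ and $\lambda>0$, \eqref{local} and Lemma \ref{Laplace} (iii) yield
\[
 w_T(b_T)\,\EE_{b_T}\bigl(\ee^{hS_T-(\lambda+h^2/2)X_T}\bigr)
 \sim w_T(c_T)\,\EE_{c_T}(\ee^{-\lambda X_T})\to\kappa\sigma^{2\rho}\lambda^{-\rho}\ee^{-\lambda J}.
\]
The limit equals $\int\ee^{hs-(\lambda+h^2/2)x}\,\nu_b(\dd s,\dd x)$. Multiply the law of $(S_T,X_T)$ by $w_T(b_T)\ee^{-x}$. The points $(h,1-\lambda-h^2/2)$ cover a neighborhood of the origin, and there the moment generating functions of these finite measures converge to that of $\ee^{-x}\nu_b(\dd s,\dd x)$. By Theorem \ref{tools} (i), the measures converge weakly. It remains to integrate the bounded continuous function $\ee^xf(s,x)$.
\proofend

\section{Existence and basic properties of the penalized MLE}\label{S4}

\begin{Def}
Let $\delta>0$. The penalized MLE $\tb_T$ is the largest maximizer of
\begin{equation}\label{criterion}
 \RR\ni c\mapsto-\frac{A_T}{2\sigma^2}(c-\hb_T)^2+aT\theta(c).
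\end{equation}
\end{Def}

By \eqref{LR}, the first term is the log-likelihood up to a term not depending on $c$. The function \eqref{criterion} is continuous and tends to $-\infty$ as $|c|\to\infty$. So $\tb_T$ exists, and it is an upper semicontinuous function of $(\hb_T,A_T)$, hence an estimator. The derivative of \eqref{criterion} vanishes at $\tb_T$, which gives
\begin{equation}\label{FOC}
 0\leq\hb_T-\tb_T=-\frac{\sigma^2a\,\theta'(\tb_T)}{U_T}\leq\frac{2a}{U_T}\mathbf 1_{\{\tb_T<0\}} .
\end{equation}

\begin{Rem}
Here is the motivation for the penalty; it is not used in the proofs. A supercritical path that stays small behaves like the subcritical process with branching mechanism $R_b(\theta(b)+\cdot)$. The law of that process has density $\exp\{a\theta(b)T-\theta(b)(Y_T-y_0)\}$ with respect to $\PP_b$. Under it the MLE converges to the wrong value $b+\sigma^2\theta(b)$. Up to a boundary term, \eqref{criterion} is the log-likelihood of these tilted laws, while on exploding paths the penalty is negligible. For $\delta=0$ the tilted law is exactly $\PP_{-b}$. For $\delta>0$ its jumps are exponentially tempered, so it is different from every subcritical law of the model.
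\end{Rem}

\begin{Pro}\label{firstorder}
Let $\delta>0$ and $b\in\RR$. Then $\tb_T\to b$ and $\sqrt{A_T}(\tb_T-\hb_T)\to0$, $\PP_b$-almost surely.
\end{Pro}

\proofbegin
By Proposition \ref{known} (iii), and since $A_T$ is positive and non-decreasing, it is enough to prove the second assertion. For $b<0$ it follows from \eqref{FOC}, because $A_T$ grows exponentially.

Let $b>0$. For $x>0$ put $G(x):=\max_{t>0}2\sigma^2\theta(-t)/(t+x)^2$. The maximum is attained, and $G$ is continuous. Moreover $G(x)<1/x$, because $2\sigma^2\theta(-t)<4t\leq(t+x)^2/x$. Suppose that $\tb_T<0<\hb_T$. Comparing the values of \eqref{criterion} at these two points, we get $U_T\leq aG(\hb_T)$. Almost surely this fails for all large $T$, since $U_T\to a/b$ and $\hb_T\to b$. So $\tb_T=\hb_T$ eventually, by \eqref{FOC}.

Let $b=0$. We have $\Phi_0(q)\geq\eta q^{1/\alpha}$ for $q\leq1$. For $\beta\in(0,\alpha)$ and $T\geq1$, Lemma \ref{Laplace} (i) and \eqref{Phibound} give
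\[
 \PP_0(A_T\leq T^\beta)\leq\ee\,\EE_0(\ee^{-A_T/T^\beta})\leq C\exp\{-\eta T^{1-\beta/\alpha}\}.
\]
By the Borel--Cantelli lemma and monotonicity, $A_T\geq T^{\alpha-o(1)}$ almost surely. The law of the iterated logarithm for continuous martingales gives $|\hb_T|\leq A_T^{-1/2+o(1)}\leq T^{-\alpha/2+o(1)}$. As $\alpha/2>\alpha-1$, \eqref{FOC} implies $|\tb_T|\leq T^{1-\alpha+o(1)}$. Finally, by the equality in \eqref{FOC} and by \eqref{thetaprime},
\[
 \sqrt{A_T}\,|\tb_T-\hb_T|\leq CTA_T^{-1/2}|\tb_T|^{(2-\alpha)/(\alpha-1)}\leq T^{\alpha/2-1+o(1)}\to0 .
\]
\proofend

The next lemma separates the true parameter from all others, including those of the opposite sign. It is false for $\delta=0$, where it fails at $h=-2b$.

\begin{Lem}\label{separation}
Let $\delta>0$, and let $K\subset\RR\setminus\{0\}$ be compact. For $b\in K$ and $h\neq0$ put $\ob:=b+h/2$ and $\ot:=(\theta(b)+\theta(b+h))/2$. There are $q_0\in(0,\frac1{8\sigma^2})$ and $\eta>0$ such that
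\begin{equation}\label{sep}
 \Phi_{\ob}(q_0h^2)-\ot\geq\eta\,(h^2\wedge|h|),\qquad b\in K,\quad h\neq0 .
\end{equation}
\end{Lem}

\proofbegin
Put $d:=\theta(b+h)-\theta(b)$ and $D(b,h):=h^2/(8\sigma^2)-R_{\ob}(\ot)$. Adding to $D(b,h)$ the vanishing quantity $\frac12R_b(\theta(b))+\frac12R_{b+h}(\theta(b+h))$, we find
\[
 D(b,h)=\frac{(h+\sigma^2d)^2}{8\sigma^2}+\gamma\Bigl(\frac{\theta(b)^\alpha+\theta(b+h)^\alpha}2-\ot^{\,\alpha}\Bigr).
\]
Both terms are non-negative. The first is positive if $d=0$, and the second is positive if $d\neq0$. So $D(b,h)/h^2$ is positive and continuous on $K\times(\RR\setminus\{0\})$.

As $h\to0$, this ratio tends to $1/(8\sigma^2)$ if $b>0$, and to $J/(8\mu)>0$ if $b<0$, see \eqref{Jpos}. As $h\to+\infty$ or $h\to-\infty$, the ratio $d/h$ tends to $0$ or to $-2/\sigma^2$, respectively, and in both cases $D(b,h)/h^2\to1/(8\sigma^2)$. All these limits are uniform on $K$. Hence $D(b,h)\geq2\vare h^2$ for some $\vare\in(0,\frac1{8\sigma^2})$. With $q_0:=\frac1{8\sigma^2}-\vare$ we have $q_0h^2-R_{\ob}(\ot)\geq\vare h^2$, and \eqref{gap} gives \eqref{sep}.
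\proofend

\begin{Pro}\label{moments}
Let $\delta>0$ and $T\geq1$.
\begin{enumerate}
\item[\rm(i)] If $K\subset\RR\setminus\{0\}$ is compact, $\tau\geq0$ and $p-2\tau>2\max_K\rho$, then
\[
 \sup_{b\in K}\,w_T(b)\,\EE_b\bigl(|\sqrt T(\tb_T-b)|^p\,U_T^\tau\bigr)\leq C .
\]
\item[\rm(ii)] If $b<0$ and $0<p<2\rho(b)$, then $\EE_b|\tb_T-b|^p\leq C\ee^{pbT/2}$.
\item[\rm(iii)] If $b\neq0$ and $\vare>0$, then $\PP_b(|\tb_T-b|\geq\vare)\leq C\ee^{-(a\theta(b)+\eta)T}$.
\end{enumerate}
\end{Pro}

\proofbegin
Let $\ell(c):=\log\Lambda_T(c,b)+aT(\theta(c)-\theta(b))$. The function $c\mapsto\ell(c)+A_T(c-\tb_T)^2/(2\sigma^2)$ is convex, and its derivative vanishes at $\tb_T$. Moreover $\ell(\tb_T)\geq\ell(b)=0$. Hence
\[
 \ell(c)\geq-\frac{A_T}{2\sigma^2}(c-\tb_T)^2,\qquad c\in\RR .
\]
Let $f:[0,\infty)\to[0,\infty)$ be non-decreasing. Integrating only over the half-line that starts at $\tb_T$ and points away from $b$, we get
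\begin{equation}\label{pathwise}
 \int_\RR f(|c-b|)\,\ee^{\ell(c)/2}\,\dd c\geq f(|\tb_T-b|)\,\sigma\sqrt{\pi/A_T}.
\end{equation}
In the notation of Lemma \ref{separation}, formula \eqref{LR} gives
\[
 \ee^{\ell(b+h)/2}=\Lambda_T(\ob,b)\exp\Bigl\{aT(\ot-\theta(b))-\frac{h^2A_T}{8\sigma^2}\Bigr\}.
\]
Since $q_0<1/(8\sigma^2)$, we have $A_T^{\tau+1/2}\ee^{-h^2A_T/(8\sigma^2)}\leq C|h|^{-2\tau-1}\ee^{-q_0h^2A_T}$. Multiplying \eqref{pathwise} by $A_T^{\tau+1/2}$ and taking expectations, we obtain
\begin{equation}\label{master}
 \EE_b\bigl(f(|\tb_T-b|)A_T^\tau\bigr)\leq C\int_\RR\frac{f(|h|)}{|h|^{2\tau+1}}\,Q_T(h)\,\dd h,
 \qquad Q_T(h):=\ee^{aT(\ot-\theta(b))}\,\EE_{\ob}(\ee^{-q_0h^2A_T}).
\end{equation}

We claim that, uniformly in $b\in K$,
\begin{equation}\label{Qbound}
 Q_T(h)\leq C(1\vee|h|^{-2\rho(b)})\exp\{-a\theta(b)T-\eta T(h^2\wedge|h|)\}.
\end{equation}
Let $h_0:=\min_{b\in K}|b|$. If $|h|\geq h_0$, then $\Phi_{\ob}(q_0h^2)^2/(q_0h^2)$ is bounded by \eqref{Phibound}, and we apply Lemma \ref{Laplace} (i) and \eqref{sep}. If $|h|<h_0$, then $\ob$ has the sign of $b$ and stays in a compact subset of $\RR\setminus\{0\}$, and we apply Lemma \ref{Laplace} (ii) and \eqref{sep}. Here $|h|^{-2\rho(\ob)}\leq C|h|^{-2\rho(b)}$, since $|\rho(\ob)-\rho(b)|\leq C|h|$. This proves \eqref{Qbound}.

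For (i), take $f(x)=x^p$. By \eqref{Qbound}, the integral in \eqref{master} is at most $CT^{\tau+\rho(b)-p/2}\ee^{-a\theta(b)T}$. For (iii), take $f=\mathbf 1_{[\vare,\infty)}$ and $\tau=0$. For (ii), take $f(x)=x^p$ and $\tau=0$. On $\{|h|\leq\ee^{bT/2}\}$ use $Q_T(h)\leq\ee^{aT|h|/\sigma^2}\leq C$, and elsewhere use \eqref{Qbound}. As $a\theta=-\rho b$, the integral is at most
\[
 C\ee^{pbT/2}+C\ee^{\rho bT}\Bigl(1+\int_{\ee^{bT/2}}^1h^{p-1-2\rho}\,\dd h\Bigr)\leq C\ee^{pbT/2}.
\]
\proofend

\section{Asymptotic behavior of the risks}\label{S5}

For $\delta>0$, $p>0$ and $b\notin\{0,b_p\}$ define
\begin{equation}\label{rate}
 r_{p,T}(b):=\begin{cases}
 m_p\,(\sigma^2b/a)^{p/2}\,T^{-p/2}&\text{if } b>0,\\[2mm]
 m_p\,\kappa\,\sigma^{2\rho}\,\dfrac{\Gamma(p/2-\rho)}{\Gamma(p/2)}\,(JT)^{\rho-p/2}\,\ee^{-a\theta T}&\text{if } b_p<b<0,\\[4mm]
 m_p\,(\sigma^2|b|)^{p/2}\,\EE_b(V^{-p/2})\,\ee^{pbT/2}&\text{if } b<b_p .
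 \end{cases}
\end{equation}
We begin with the two cases in which the limit laws of \cite{BBKP} give the risk.

\begin{Thm}\label{regular}
Let $\delta>0$ and $p>0$, and suppose that $b>0$ or $b<b_p$. Then $r_{p,T}(b)$ is finite, and
\[
 \EE_b|\hb_T-b|^p\sim\EE_b|\tb_T-b|^p\sim r_{p,T}(b).
\]
\end{Thm}

\proofbegin
By Propositions \ref{known} (iv) and \ref{firstorder}, both errors, multiplied by $\sqrt{N_T}$, converge in law to $Z/\sqrt X$. So it suffices to bound their moments of some order $n>p$.

For $b>0$ the bound for $\tb_T$ is Proposition \ref{moments} (i). Moreover $\EE_b|\hb_T-\tb_T|^n$ is exponentially small, by \eqref{FOC}, the Cauchy--Schwarz inequality, Lemma \ref{harmonic} and Proposition \ref{moments} (iii).

For $b<b_p$ choose a real $n\in(p\vee\rho,2\rho)$. The bound for $\tb_T$ is Proposition \ref{moments} (ii). By \eqref{FOC} and Lemma \ref{harmonic}, $\EE_b|\hb_T-\tb_T|^n\leq CT^\rho\ee^{\rho bT}=o(\ee^{nbT/2})$.
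\proofend

\begin{Thm}\label{main}
Let $\delta>0$ and $p>0$. Uniformly for $b$ in compact subsets of $(b_p,0)$,
\begin{align}
 \EE_b|\tb_T-b|^p&\sim r_{p,T}(b),\label{riskpen}\\
 \EE_b|\hb_T-b|^p&\sim\kappa\,(\sigma^2\theta)^p\,\frac{\Gamma(p-\rho)}{\Gamma(p)}\,(\mu T)^\rho\,\ee^{-a\theta T}.\label{riskMLE}
\end{align}
In particular, for $b\in(b_2,0)$,
\[
 \frac{\EE_b(\hb_T-b)^2}{\EE_b(\tb_T-b)^2}\sim(1-\rho)\,\sigma^{4-2\rho}\,\theta^2\mu^\rho J^{1-\rho}\;T .
\]
\end{Thm}

\proofbegin
The constants are positive and continuous in $b$, so it is enough to argue along parameters $b_T\to b\in(b_p,0)$. Write $\PP$, $\EE$, $w_T$ for $\PP_{b_T}$, $\EE_{b_T}$, $w_T(b_T)$, and put $\xi_T:=\sqrt T(\tb_T-b_T)$. By Proposition \ref{moments} (i), for a small $\tau>0$ and all large $T$,
\begin{equation}\label{UI}
 w_T\,\EE\bigl(|\xi_T|^{p+\tau}+|\xi_T|^pU_T^\tau\bigr)\leq C .
\end{equation}
In the notation \eqref{SX}, the equality in \eqref{FOC} reads
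\[
 S_T=\xi_TU_T/\sigma^2-a\sqrt T\bigl(\theta'(\tb_T)-\theta'(b_T)\bigr).
\]
Let $\Omega_T:=\{|\xi_T|\leq T^{1/8},\ X_T\geq J/2\}$. On $\Omega_T$, Taylor's formula gives $|S_T-\xi_TX_T|\leq CT^{-1/4}$, hence $|\xi_T-S_T/X_T|\leq CT^{-1/4}$. By \eqref{UI} and Proposition \ref{rare}, we have $w_T\PP(\Omega_T^c)\to0$, and $w_T\PP(X_T\leq M)=O(1)$ for each $M$.

Let $f:\RR^2\to\RR$ be continuous with compact support. The preceding facts, the uniform continuity of $f$ and Proposition \ref{rare} yield
\[
 w_T\,\EE f(\xi_T,X_T)=w_T\,\EE f\Bigl(\frac{S_T}{X_T\vee(J/2)},X_T\Bigr)+o(1)\to\int f(s/x,x)\,\nu_b(\dd s,\dd x).
\]
By \eqref{UI}, the event $\{|\xi_T|\vee U_T>M\}$ contributes at most $CM^{-\tau}$ to $w_T\EE|\xi_T|^p$. Outside this event $(\xi_T,X_T)$ stays in a compact set. Truncating and letting $M\to\infty$, we conclude that
\begin{equation}\label{const}
 w_T\,\EE|\xi_T|^p\to m_p\int x^{-p/2}\,\Pi_b(\dd x)=m_p\,\kappa\,\sigma^{2\rho}J^{\rho-p/2}\,\frac{\Gamma(p/2-\rho)}{\Gamma(p/2)} .
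\end{equation}
This is \eqref{riskpen}.

The function $\theta'$ is bounded on $\RR$ and smooth near $b$, so $|\theta'(c)-\theta'(b)|\leq C|c-b|$ for all $c$. By \eqref{FOC} and $-a\theta'(b)=\theta\mu$, we can write
\[
 \hb_T-b_T=\frac{\sigma^2\theta\mu}{U_T}+e_T,\qquad
 |e_T|\leq\frac{|\xi_T|}{\sqrt T}+\frac C{U_T}\Bigl(\frac{|\xi_T|}{\sqrt T}+|b_T-b|\Bigr).
\]
Proposition \ref{moments} (i) and Lemma \ref{harmonic}, used with the exponents $p$ and $2p$, and the Cauchy--Schwarz inequality give $w_T\EE|e_T|^p\to0$. So \eqref{riskMLE} follows from the limit in Lemma \ref{harmonic}.
\proofend

\begin{Rem}
Let $\delta>0$ and $b<0$. With $b_T=b$ in \eqref{SX}, we have
\[
 \hb_T-b=\frac{\sigma^2(\theta\mu+S_T/\sqrt T)}{\mu+\sigma^2(X_T-J)} .
\]
The measure $\nu_b$ charges every neighborhood of $(0,J)$. Hence, for $0<\vare<\sigma^2\theta$ and large $T$, Proposition \ref{rare} gives $\PP_b(\hb_T-b\geq\vare)\geq\eta T^\rho\ee^{-a\theta T}$. This has two consequences. First, by Proposition \ref{moments} (iii), an error of size at least $\vare$ is exponentially less likely for $\tb_T$ than for $\hb_T$, at every supercritical $b$. Second, together with Theorem \ref{regular}, it shows that the $p$-th absolute moment of $\ee^{-bT/2}(\hb_T-b)$ stays bounded if and only if $p<2\rho(b)$. This is therefore the exact range in which Theorem 7.4 of \cite{BBKP} extends to convergence of moments to a finite limit.
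\end{Rem}

\section{A lower bound for all estimators}\label{S6}

\begin{Thm}\label{lower}
Let $\delta>0$ and $p>0$. For every Borel set $B\subset\RR\setminus\{0,b_p\}$ of positive Lebesgue measure,
\begin{equation}\label{LB}
 \liminf_{T\to\infty}\ \inf_{\cb_T}\ \sup_{b\in B}\ \frac{\EE_b|\cb_T-b|^p}{r_{p,T}(b)}\geq1,
\end{equation}
where the infimum is taken over all estimators at time $T$. Moreover, the following hold.
\begin{enumerate}
\item[\rm(i)] For any $T_n\to\infty$ and any estimators $\cb_{T_n}$, we have $\limsup_n\EE_b|\cb_{T_n}-b|^p/\EE_b|\tb_{T_n}-b|^p\geq1$ for Lebesgue almost every $b\in\RR$.
\item[\rm(ii)] If $B\subset(b_p,0)$ is compact and has positive measure, then the minimax ratio in \eqref{LB} converges to $1$, and $\tb_T$ attains this limit.
\end{enumerate}
\end{Thm}

\proofbegin
By \eqref{LR}, the risk of any estimator is a Borel function of $b$. By Theorem \ref{regular}, so is $\EE_b(V^{-p/2})$ for $b<b_p$. Making $B$ smaller and using Lusin's theorem, we may assume that $B$ lies in one of the three regions in \eqref{rate}, and that in the third case $\EE_b(V^{-p/2})$ is continuous on $B$. Fix a Lebesgue density point $b\in B$.

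We treat the three regions together. If $b\in(b_p,0)$, put $n_T:=T$ and $\omega_T:=w_T(b)$, and use the notation \eqref{SX} and \eqref{nu} with $b_T=b$. Otherwise, in the notation of Proposition \ref{known} (iv), put
\[
 n_T:=N_T,\qquad\omega_T:=1,\qquad X_T:=\frac{A_T}{\sigma^2N_T},\qquad S_T:=X_T\sqrt{N_T}(\hb_T-b),
\]
let $\Pi_b$ be the law of $X$, and let $\nu_b(\dd s,\dd x):=\cN(0,x)(\dd s)\Pi_b(\dd x)$. In all cases, by Proposition \ref{rare} or Proposition \ref{known} (iv),
\begin{equation}\label{vague}
 \omega_T\,\EE_bf(S_T,X_T)\to\int f\,\dd\nu_b\qquad\text{for continuous $f$ with compact support.}
\end{equation}
Also $r_{p,T}(b)=c_*n_T^{-p/2}/\omega_T$, where $c_*:=m_p\int x^{-p/2}\,\Pi_b(\dd x)$, see \eqref{const}.

Fix $H>1$ and $M>0$. Let $B_T$ be the set of $h\in[-H,H]$ such that $c:=b+h/\sqrt{n_T}$ belongs to $B$. The measure of $[-H,H]\setminus B_T$ tends to $0$. Let $\cb_T$ be any estimator and $\xi:=\sqrt{n_T}(\cb_T-b)$. Uniformly in $h\in B_T$ and in $\cb_T$,
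\begin{equation}\label{ratio}
 \frac{\EE_c|\cb_T-c|^p}{r_{p,T}(c)}=\frac{1+o(1)}{c_*}\,\omega_T\,\EE_b\bigl(|\xi-h|^p\,\ee^{hS_T-h^2X_T/2}\bigr).
\end{equation}
For $b\in(b_p,0)$ this follows from \eqref{local}. In the other two regions it follows from \eqref{LR} and $r_{p,T}(c)/r_{p,T}(b)\to1$, where for $b<b_p$ we use $T/\sqrt{n_T}\to0$.

Put $l(y):=|y|^p\wedge M$ and
\[
 F(s,x):=\inf_{y\in\RR}\int_{-H}^Hl(y-h)\,\ee^{hs-h^2x/2}\,\dd h .
\]
Since $l$ is bounded, $F$ is continuous. Let $\chi:\RR^2\to[0,1]$ be continuous with compact support. When $(S_T,X_T)$ lies in this support,
\[
 \int_{B_T}|\xi-h|^p\,\ee^{hS_T-h^2X_T/2}\,\dd h\geq F(S_T,X_T)-o(1),
\]
with a non-random $o(1)$ that does not depend on the estimator. Now integrate \eqref{ratio} over $B_T$, divide by $2H$, insert the factor $\chi(S_T,X_T)$ and apply \eqref{vague}. Letting $\chi\uparrow1$, we see that the left hand side of \eqref{LB} is at least $(2Hc_*)^{-1}\int F\,\dd\nu_b$.

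Let $\varphi_x$ be the density of $\cN(0,1/x)$. The substitution $s=xt$ gives
\[
 \int F\,\dd\nu_b=\int\Pi_b(\dd x)\int_\RR\dd t\ \inf_{y\in\RR}\int_{-H}^Hl(y-h)\,\varphi_x(h-t)\,\dd h .
\]
For $|t|\leq H-\sqrt H$, Theorem \ref{tools} (iii) shows that the infimum is at least $\EE\,l(Z/\sqrt x)-M\,\PP(|Z|>\sqrt{Hx})$. So the left hand side of \eqref{LB} is at least
\[
 \frac{1-H^{-1/2}}{c_*}\int\Bigl(\EE\,l(Z/\sqrt x)-M\,\PP(|Z|>\sqrt{Hx})\Bigr)^+\,\Pi_b(\dd x).
\]
By monotone convergence this tends to $1$, if first $H\to\infty$ and then $M\to\infty$. This proves \eqref{LB}.

For positive integers $j$ and $N$, consider the Borel set of those $b\notin\{0,b_p\}$ for which $\EE_b|\cb_{T_n}-b|^p\leq(1-1/j)\,r_{p,T_n}(b)$ for all $n\geq N$. By \eqref{LB}, it has measure zero. Taking the union over $j$ and $N$ and using Theorems \ref{regular} and \ref{main}, we get (i). Part (ii) follows from the uniformity in \eqref{riskpen}.
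\proofend

\section{The case without jumps}\label{S7}

In this section $\delta=0$. For $b\neq0$ put $\vartheta:=2|b|/\sigma^2$, and let $\rho_0:=2a/\sigma^2$. For $b<0$ we then have $\theta(b)=\vartheta$ and $\rho(b)=\rho_0$, and we define
\[
 r^0_{p,T}(b):=\frac{|2b|^p\,\ee^{-y_0\vartheta}}{\Gamma(\rho_0+1)}\Bigl(\frac p2\log T\Bigr)^{\rho_0}\ee^{-a\vartheta T}.
\]
For $T\geq3$ let $t_T:=\frac p2\log T+\sqrt{\log T}$, and consider the estimators
\[
 b^-_T:=\hb_T-\frac{2a}{U_T},\qquad
 b^\circ_T:=\begin{cases}\hb_T&\text{if } 2|b_T^-|Y_T/\sigma^2\leq t_T,\\ b^-_T&\text{otherwise.}\end{cases}
\]

\begin{Thm}\label{nojump}
Let $\delta=0$ and $p>4a/\sigma^2$.
\begin{enumerate}
\item[\rm(i)] Let $b<0$. If the estimators $\cb_T$ satisfy $\EE_{-b}|\cb_T+b|^p=O(T^{-p/2})$, then
\[
 \liminf_{T\to\infty}\ \EE_b|\cb_T-b|^p/r^0_{p,T}(b)\geq1 .
\]
\item[\rm(ii)] We have $\EE_b|b^\circ_T-b|^p\sim m_p(\sigma^2b/a)^{p/2}T^{-p/2}$ for every $b>0$, and $\EE_b|b^\circ_T-b|^p\sim r^0_{p,T}(b)$ for every $b<0$.
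\end{enumerate}
\end{Thm}

\proofbegin
Now $A_T\hb_T=aT-Y_T+y_0$, so \eqref{LR} gives
\begin{equation}\label{dual}
 \Lambda_T(b,-b)=\ee^{\vartheta(Y_T-y_0-aT)},\qquad b<0 .
\end{equation}
We use the Laplace transform of the non-central chi-square transition law of the CIR process. For $b\neq0$, with $v_T:=\sigma^2(1-\ee^{-bT})/(2b)$, it is
\begin{equation}\label{chi}
 \EE_b(\ee^{-\lambda Y_T})=(1+\lambda v_T)^{-\rho_0}\exp\Bigl\{-\frac{\lambda y_0\ee^{-bT}}{1+\lambda v_T}\Bigr\},\qquad 1+\lambda v_T>0 .
\end{equation}
Let $b<0$ and $x_T\sim\frac p2\log T$. For $\lambda=s\vartheta/x_T$ with $s>0$, the right hand side of \eqref{chi} is equivalent to $\ee^{-y_0\vartheta}(x_T/s)^{\rho_0}\ee^{-a\vartheta T}$. By Theorem \ref{tools} (ii),
\begin{equation}\label{small}
 |2b|^p\,\PP_b(\vartheta Y_T\leq x_T)\sim r^0_{p,T}(b).
\end{equation}

(i) Take $x_T=\frac p2\log T$ and $\vare\in(0,|b|)$, and let $E_T:=\{|\cb_T+b|\leq\vare\}$. By \eqref{dual} and Markov's inequality,
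\[
 \PP_b(E_T^c\cap\{\vartheta Y_T\leq x_T\})\leq T^{p/2}\ee^{-a\vartheta T}\,\PP_{-b}(E_T^c)=O(\ee^{-a\vartheta T})=o(r^0_{p,T}(b)).
\]
So $|2b|^p\,\PP_b(E_T)\geq(1+o(1))\,r^0_{p,T}(b)$ by \eqref{small}. On $E_T$ we have $|\cb_T-b|\geq2|b|-\vare$. Letting $\vare\downarrow0$ proves (i).

(ii) We first bound the moments of $b_T^-$. This estimator maximizes \eqref{criterion} when $\theta(c)$ is replaced by the linear function $-2c/\sigma^2$, which agrees with $\theta$ for $c<0$. Let $b<0$. For this penalty $\ot=-2\ob/\sigma^2$, and with $q_0=1/(16\sigma^2)$ we have
\[
 \sigma^2\bigl(\Phi_{\ob}(q_0h^2)-\ot\bigr)=\ob+\sqrt{\ob^{\,2}+h^2/8}\geq\eta\,(h^2\wedge|h|).
\]
Thus \eqref{sep} holds. The proof of Proposition \ref{moments} (i) uses only \eqref{sep}, Lemma \ref{Laplace}, and the convexity and differentiability of the penalty. It therefore gives
\begin{equation}\label{minus}
 w_T(b)\,\EE_b|b_T^--b|^n\leq CT^{-n/2},\qquad b<0,\quad n>2\rho_0 .
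\end{equation}
For $b>0$, \eqref{dual} gives $\Lambda_T(b,-b)\leq C\ee^{a\vartheta T}$, so \eqref{minus} at $-b$ implies
\begin{equation}\label{minus2}
 \EE_b|b_T^-+b|^n\leq CT^{\rho_0-n/2},\qquad b>0,\quad n>2\rho_0 .
\end{equation}
Let $F_T$ be the event that $b_T^-$ is within $1/\log T$ of $-|b|$, and let $G_T:=\{2|b_T^-|Y_T/\sigma^2\leq t_T\}$. By \eqref{minus} and \eqref{minus2}, $w_T(b)\PP_b(F_T^c)$ tends to zero faster than any power of $T$, for every $b\neq0$.

Let $b>0$. By \eqref{chi}, all moments of $Y_t$ are bounded in $t$, hence so are those of $U_T$. By Proposition \ref{known} (i), the Burkholder--Davis--Gundy inequality and Lemma \ref{harmonic}, all moments of $\sqrt T(\hb_T-b)$ are bounded as $T\to\infty$. So the MLE has the risk asserted for $b_T^\circ$, and it suffices to show
\begin{equation}\label{switch}
 \EE_b\bigl((1+|b_T^--b|^p)\mathbf 1_{G_T^c}\bigr)=o(T^{-p/2}).
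\end{equation}
The contribution of $F_T^c$ is negligible, by \eqref{minus2} and the Cauchy--Schwarz inequality. On $F_T\cap G_T^c$ the estimator $b_T^-$ is bounded and $\vartheta Y_T\geq t_T-C$. Markov's inequality and \eqref{chi} with $\lambda=-\vartheta(1-1/\log T)$ give
\[
 \PP_b(\vartheta Y_T\geq t_T-C)\leq C(\log T)^{\rho_0}\ee^{-t_T}=o(T^{-p/2}).
\]
This proves \eqref{switch}.

Let $b<0$. By (i) and the case $b>0$, only the upper bound remains. We have
\[
 \EE_b|b_T^\circ-b|^p\leq\EE_b|b_T^--b|^p+\EE_b\bigl(|\hb_T-b|^p\mathbf 1_{F_T^c}\bigr)+\EE_b\bigl(|\hb_T-b|^p\mathbf 1_{F_T\cap G_T}\bigr).
\]
The first term is $o(\ee^{-a\vartheta T})$ by \eqref{minus}, as $p>2\rho_0$. By \eqref{minus} and Lemma \ref{harmonic}, $w_T(b)\EE_b|\hb_T-b|^{2p}=O(1)$. So the second term is $o(\ee^{-a\vartheta T})$ by the Cauchy--Schwarz inequality. Uniformly on $F_T\cap G_T$, we have $\vartheta Y_T\leq(1+o(1))t_T$ and
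\[
 \hb_T=-b_T^-\,\frac{aT-Y_T+y_0}{aT+Y_T-y_0}=-b+o(1).
\]
By \eqref{small}, the third term is at most $(1+o(1))\,r^0_{p,T}(b)$.
\proofend

\begin{Rem}
Let $p>4a/\sigma^2$ and $b<0$. For $\delta=0$, \eqref{minus} and Lemma \ref{harmonic} show that the risk of the MLE is of exact order $T^{\rho_0}\ee^{-a\vartheta T}$. Hence, among estimators with risk $O(T^{-p/2})$ at every subcritical parameter, the largest possible gain over the MLE at $b$ is of order $(T/\log T)^{2a/\sigma^2}$. For any $\delta>0$, however small, $\tb_T$ belongs to this class and gains the larger factor $T^{p/2}$.
\end{Rem}

\appendix

\bigskip
\noindent{\bf\Large Appendix}

\section{Continuity theorems and Anderson's inequality}

Part (i) below follows from Curtiss \cite{Curtiss} by normalization and the Cram\'er--Wold device. Part (ii) is a special case of Feller \cite[Section XIII.1, Theorem 2a]{Feller}. Part (iii) is due to Anderson \cite{Anderson}.

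\begin{Thm}\label{tools}
\begin{enumerate}
\item[\rm(i)] Let $\zeta_n$ and $\zeta\neq0$ be finite measures on $\RR^d$. Suppose that, in a neighborhood of the origin, the moment generating function of $\zeta$ is finite and is the pointwise limit of those of $\zeta_n$. Then $\zeta_n\to\zeta$ weakly.
\item[\rm(ii)] Let $\zeta_n$ be measures on $[0,\infty)$, and let $\rho>0$. If $\int\ee^{-sx}\zeta_n(\dd x)\to s^{-\rho}$ for all $s>0$, then $\zeta_n([0,1])\to1/\Gamma(\rho+1)$.
\item[\rm(iii)] If $l(y)\geq0$ is a non-decreasing function of $|y|$, then $\EE\,l(y+vZ)\geq\EE\,l(vZ)$ for all $y,v\in\RR$.
\end{enumerate}
\end{Thm}

\begin{thebibliography}{99}\small

\bibitem{Anderson} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\sl Proc. Amer. Math. Soc.} {\bf 6} 170--176.

\bibitem{BBKP} Barczy, M., Ben Alaya, M., Kebaier, A. and Pap, G. (2019). Asymptotic properties of maximum likelihood estimator for the growth rate of a stable CIR process based on continuous time observations. {\sl Statistics} {\bf 53} 533--568. Numbering as in arXiv:1711.02140.

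\bibitem{BC1} Bayraktar, E. and Cl\'ement, E. (2023). Estimation of a pure-jump stable Cox--Ingersoll--Ross process. arXiv:2304.02386.

\bibitem{BC2} Bayraktar, E. and Cl\'ement, E. (2024). Volatility and jump activity estimation in a stable Cox--Ingersoll--Ross model. arXiv:2407.21411.

\bibitem{BK} Ben Alaya, M. and Kebaier, A. (2012). Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. {\sl Stoch. Models} {\bf 28} 609--634.

\bibitem{BKPT} Ben Alaya, M., Kebaier, A., Pap, G. and Tran, N. K. (2019). Local asymptotic properties for the growth rate of a jump-type CIR process. arXiv:1903.00358.

\bibitem{BKT} Ben Alaya, M., Kebaier, A. and Tran, N. K. (2017). Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations. arXiv:1708.07070.

\bibitem{BCS} Bercu, B., Coutin, L. and Savy, N. (2012). Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. {\sl Stochastic Process. Appl.} {\bf 122} 3393--3424.

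\bibitem{BHM} Braunsteins, P., Hautphenne, S. and Minuesa, C. (2022). Parameter estimation in branching processes with almost sure extinction. {\sl Bernoulli} {\bf 28} 33--63.

\bibitem{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\sl Ann. Statist.} {\bf 24} 2524--2535.

\bibitem{CLR} Chu, W., Li, W. V. and Ren, Y.-X. (2012). Small value probabilities for continuous state branching processes with immigration. {\sl Sci. China Math.} {\bf 55} 2259--2271.

\bibitem{Curtiss} Curtiss, J. H. (1942). A note on the theory of moment generating functions. {\sl Ann. Math. Statist.} {\bf 13} 430--433.

\bibitem{Roy} du Roy de Chaumaray, M. (2018). Sharp large deviations for the drift parameter of the explosive Cox--Ingersoll--Ross process. arXiv:1806.08160.

\bibitem{Feller} Feller, W. (1971). {\sl An Introduction to Probability Theory and Its Applications, Vol. II}, 2nd ed. Wiley, New York.

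\bibitem{Firth} Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\sl Biometrika} {\bf 80} 27--38.

\bibitem{FuLi} Fu, Z. and Li, Z. (2010). Stochastic equations of non-negative processes with jumps. {\sl Stochastic Process. Appl.} {\bf 120} 306--330.

\bibitem{Hajek} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. {\sl Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 1} 175--194.

\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\sl Statistical Estimation: Asymptotic Theory}. Springer, New York.

\bibitem{JMS} Jiao, Y., Ma, C. and Scotti, S. (2017). Alpha-CIR model with branching processes in sovereign interest rate modeling. {\sl Finance Stoch.} {\bf 21} 789--813.

\bibitem{LeCam} Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\sl Univ. California Publ. Statist.} {\bf 1} 277--329.

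\bibitem{LiMa} Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a stable Cox--Ingersoll--Ross model. {\sl Stochastic Process. Appl.} {\bf 125} 3196--3233.

\bibitem{NV} Ney, P. E. and Vidyashankar, A. N. (2003). Harmonic moments and large deviation rates for supercritical branching processes. {\sl Ann. Appl. Probab.} {\bf 13} 475--489.

\bibitem{Ove} Overbeck, L. (1998). Estimation for continuous branching processes. {\sl Scand. J. Statist.} {\bf 25} 111--126.

\bibitem{Phillips} Phillips, P. C. B. (1991). To criticize the critics: an objective Bayesian analysis of stochastic trends. {\sl J. Appl. Econometrics} {\bf 6} 333--364.

\end{thebibliography}

\end{document}
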